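# RANK TESTS DETECT GLOBAL SYNERGY AT THE ROOT-$n$ RATE UNDER UNIFORM RANDOM DESIGNS

Claude

*Autonomous unpublished manuscript*

Key Words: Synergy; Loewe Additivity; Dose-Response; Minimax Testing; Quasiconcavity.

## ABSTRACT

Several agents are globally synergistic, asynergistic or antagonistic when the contours of their monotone response surface are all convex, all flat or all concave. We consider deciding among these cases from $n$ doses drawn uniformly from a convex region, for a fixed number $p$ of agents. Interaction is measured by the volume between each contour and the nearest flat contour, integrated over response levels on the rank scale. We construct a rank test, valid in finite samples, that finds the direction of the interaction once its size exceeds a multiple of $n^{-1/2}$. This rate is optimal. The test needs no smoothness, no model for the marginal curves and no pure doses. A version that rejects asynergy without naming the direction is a linear program of size polynomial in $n$. If contours may bend both ways, no test can improve on the rate $n^{-2/(p+4)}$. The constants depend only on $p$ and are not made explicit.

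## 1. INTRODUCTION

Suppose that 40 mg of one drug and 10 mg of another lower blood pressure by the same amount. If the drugs merely substitute for each other, then 20 mg of the first with 5 mg of the second will do the same, and that contour of the response surface is a straight line. Under synergy the contour bows toward the origin. The difficulty is that the exchange rate between the drugs may change with the response level. The experimenter must therefore find a slight bow among infinitely many lines whose positions and slopes are unknown.

Let $D\subset\mathcal R_+^p$, $p\ge2$, be a compact convex set with nonempty interior, and let $\mu$ be the uniform distribution on $D$. A *surface* is a function on $D$ that is nondecreasing in the coordinatewise order. A set is *flat* if it has the form $\{x\in D:a'x>b\}$ with $a\in\mathcal R_+^p$. This includes $\emptyset$ and $D$.

**Definition 1.** *A surface $f$ is weakly synergistic if every set $\{f>t\}$ is convex, weakly antagonistic if every set $\{f\le t\}$ is convex, and asynergistic if both hold. Its interaction volume is*

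$$S(f)=\int\delta(\{f>t\})\,dt,\qquad \delta(K)=\inf_{H\text{ flat}}\mu(K\triangle H).$$

These are the global notions of Donohue, Abramson & Gamst (2008), and asynergy is also known as Loewe additivity (Berenbaum, 1989). By the separating hyperplane theorem, the upper level sets of an asynergistic surface are flat up to null sets, so that $S(f)=0$. Its contours need not be parallel.

We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\sim\mu$. Put

$$M(y)=\mathbf P(Y<y)+\tfrac12\mathbf P(Y=y),\qquad r(x)=\mathbf E[M(Y)\mid X=x].$$

Thus $r(x)$ is the chance that a subject given dose $x$ responds more than a randomly dosed subject, with ties split evenly. Our hypotheses concern $r$.

Suppose that $Y=\Lambda(f(X),\xi)$, with $\xi$ independent of $X$ and $\Lambda$ nondecreasing in its first argument. Then $r$ is a nondecreasing function of $f$ and inherits each shape in Definition 1. For binary responses with mean $f$ we have $S(r)=S(f)/2$. If $Y=f(X)+\xi$ with $0\le f\le1$, and the difference of two errors has a density of at least $b$ on $[-1,1]$, then $S(r)\ge bS(f)$.

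We show that global synergy and antagonism can be detected when $S(r)$ is of order $n^{-1/2}$, for every fixed $p$. Section 2 reviews earlier work. Section 3 describes the procedures, and Section 4 states their power and optimality. All proofs are in the appendix.

## 2. REVIEW OF EXISTING METHODS

Three lines of work bear on the problem.

### 2.1. METHODS BASED ON PURE DOSES

The Model-Free Test (Laska et al., 1994; Feng & Kelly, 2004) compares selected combinations with selected pure doses, and its conclusions concern those combinations. Marginal methods estimate the single-agent curves and build an asynergistic reference surface from them. The curves may be splines (Kelly & Rice, 1990) or parametric (Greco et al., 1995; Van der Borght et al., 2017).

### 2.2. RESPONSE SURFACE METHODS

The closest work is Donohue et al. (2008). Building on Han (1987) and Cavanagh & Sherman (1998), they fit an asynergistic surface by rank correlation and test the residuals for a quadratic trend. They prove consistency of the fitted contours within a finite basis and study the test by simulation. In those simulations, estimating the contours gave about the same power as knowing them. That observation prompted this paper.

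Functions with flat level sets also occur in learning theory as nested halfspace functions (Kalai, 2007). Mukherjee et al. (2024) estimate monotone functions with convex level sets and show that the minimax rate deteriorates with the dimension. Bounds on the error of a fitted surface therefore do not give the rate we seek.

### 2.3. SHAPE-RESTRICTED TESTS

Sen & Meyer (2017) test a linear model against a cone and its negative, using the principle that a function both convex and concave is affine. Wei et al. (2019) and Fang & Seo (2021) treat general hypotheses that form convex cones. None of the three classes in Definition 1 is convex, and all are infinite-dimensional.

We borrow the idea of summing residuals over sets from Stute (1997), and that of controlling such sums at all scales from Davies & Kovac (2001) and Dümbgen & Spokoiny (2001). Residual sums are known to have root-$n$ power in fixed directions. The contribution here is a geometric inequality that makes the power uniform over all globally synergistic surfaces. We know of no earlier minimax rate for this problem, even for two agents.

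## 3. FITTING RANKS ON CELLS: TWO PROCEDURES

Let $U_i=(R_n(Y_i)-\frac12)/n$, where $R_n$ denotes the midrank. A *cell* is the intersection of $D$ with at most $2p+1$ open or closed halfspaces. Given an error probability $\alpha\in(0,1)$, set

$$\varepsilon=\Big(\frac{\log(4/\alpha)}n\Big)^{1/2},\qquad w(A)=\max\{\mu(A),\varepsilon^{4/3}\}^{1/4}.$$

Define $w_n$ in the same way from the empirical distribution $\mu_n$ of the doses. The constant $\lambda$ below will depend only on $p$.

A surface $g:D\to[0,1]$ *fits* the data if

$$\Big|\frac1n\sum_{X_i\in A}U_i-\int_Ag\,d\mu\Big|\le\lambda\varepsilon w(A)\quad\text{for every cell }A.\tag{1}$$

The *directional test* declares synergy if no weakly antagonistic surface fits. It declares antagonism if no weakly synergistic surface fits.

The second procedure avoids a search over surfaces. Call a flat set $H$ *compatible* with a level $t$ if, for every cell $A$,

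$$\frac1n\sum_{X_i\in A\setminus H}(U_i-t)\le\lambda\varepsilon w_n(A),\qquad\frac1n\sum_{X_i\in A\cap H}(t-U_i)\le\lambda\varepsilon w_n(A).\tag{2}$$

The *linear programming test* proceeds as follows.

1. For $j=1,\dots,n$, list the flat sets compatible with $j/n$. Sets containing the same design points are listed only once.
2. Seek weights $\pi_{jH}\ge0$ on these lists, with $\sum_H\pi_{jH}=1$ for each $j$, such that $g=n^{-1}\sum_{j,H}\pi_{jH}1_H$ satisfies
$$\Big|\frac1n\sum_{X_i\in A}(U_i-g(X_i))\Big|\le\lambda\varepsilon w_n(A)\quad\text{for every cell }A.\tag{3}$$
3. Reject asynergy if no such weights exist.

The sets in this mixture are allowed to cross, which is what makes the problem linear. Halfspaces cut $O(n^p)$ subsets from the design and cells cut $n^{O(p^2)}$. For fixed $p$, the program therefore has size polynomial in $n$.

## 4. POWER OF THE TESTS OF GLOBAL SYNERGY

**Theorem 2.** *There are constants $\lambda$ and $C$, depending only on $p$, with the following property. For every $D$, $n$, $\alpha$ and every law of $(X,Y)$ with $X\sim\mu$, both statements below hold on an event of probability at least $1-\alpha$.*

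*(a) Synergy is not declared if $r$ is weakly antagonistic, and antagonism is not declared if $r$ is weakly synergistic. If $r$ is asynergistic, the linear programming test does not reject.*

*(b) Suppose $S(r)>C\sqrt{\log(4/\alpha)/n}$. Then synergy is declared if $r$ is weakly synergistic, and antagonism is declared if $r$ is weakly antagonistic. In either case the linear programming test rejects.*

The surface may have jumps and plateaus. The constants are the same for square, triangular and all other convex design regions. The next result shows that the rate cannot be improved, and that it depends on the contours bending in one direction.

**Theorem 3.** *Let $D=[0,1]^p$, and let $Y$ be binary with conditional mean $f(X)$. There is $c>0$, depending only on $p$, such that the following hold.*

*(a) Suppose $\alpha\le1/8$ and $\varepsilon\le1$. There are an asynergistic $f_0$ and a weakly synergistic $f_1$, with $S(f_1)\ge c\varepsilon$, that no test distinguishes with both error probabilities at most $\alpha$.*

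*(b) Every test of asynergy with level $1/4$ has power at most $1/2$ against some smooth monotone surface with $S(f)\ge cn^{-2/(p+4)}$.*

Thus, for fixed $p$, the worst-case sample size needed to detect a small global interaction $S$ is of order $S^{-2}\log(1/\alpha)$. Part (a) shows that this many observations can be necessary even when both competing surfaces are completely specified. In this sense, ignorance of the contours and marginal curves costs only a constant factor.

The quantity $S$ straightens each contour separately, so $S(f)\le\int|f-g|\,d\mu$ for every asynergistic $g$. A converse holds away from the boundary of $D$.

**Proposition 4.** *Let $D'\subset D$ be convex and at distance at least $\theta\operatorname{diam}(D)$ from the complement of $D$, where $\theta>0$. For every surface $f:D\to[0,1]$,*

$$\inf_g\int_{D'}|f-g|\,d\mu\le C\theta^{-p}S(f),$$

*where $g$ ranges over surfaces asynergistic on $D'$, and $C$ depends only on $p$.*

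Theorem 2 therefore also gives the rate $n^{-1/2}$ for the ordinary $L_1$ distance from asynergy on any fixed interior region. We make no such claim for $L_1$ distance on all of $D$.

A design with a known density bounded away from zero on $D$ reduces to the uniform case by random thinning. The results concern rates: we do not give numerical constants, and we do not claim that the directional test can be computed in polynomial time.

## 5. APPENDIX

We write $a\lesssim b$ when $a\le Cb$ with $C$ depending only on $p$, and $a\asymp b$ when this holds in both directions. Lebesgue measure is denoted by $|\cdot|$. The amount by which two sets cross is

$$\kappa(E,F)=\min\{\mu(E\setminus F),\mu(F\setminus E)\}.$$

The main step is a deterministic inequality, in which $\varepsilon>0$ is arbitrary.

**Theorem 5.** *Let $f:D\to[0,1]$ be weakly synergistic. Let $L_s$, $0\le s\le1$, be a jointly measurable family of convex subsets of $D$ with $\mu(L_s)$ nondecreasing, and put $g=\int_0^1 1_{D\setminus L_s}\,ds$. Assume:*

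- *(A1) $\big|\int_A(f-g)\,d\mu\big|\le\varepsilon\mu(A)^{1/4}$ for every cell $A$.*
- *(A2) $\int_0^1\min\{u,\kappa(L_s,L_t)\}\,dt\le\varepsilon u^{1/4}$ for all $s$ and all $u>0$.*

*Then $S(f)\lesssim\varepsilon$.*

If $g:D\to[0,1]$ is weakly antagonistic, the sets $L_s=\{g\le s\}$ are nested and (A2) is automatic.

The proof compares tangent halfspaces to the level sets of $f$ and $g$. Their volumes can differ by much more than $\varepsilon$ at any one level. We show that the first-order differences nearly cancel across levels, and that the second-order differences integrate to $O(\varepsilon)$.

We use two standard facts repeatedly. By John's theorem, a bounded convex set of positive volume contains a simplex of comparable volume. Also, if $x$ lies outside a convex set, some open halfspace with $x$ on its boundary misses that set. This halfspace contains half of any parallelepiped centered at $x$.

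Let $P\subset D$ be convex with $v=\mu(P)\in(0,2/3]$, and let $\eta>0$. Call a convex $P'\subset D$ *near* if $\mu(P\triangle P')\le\eta v$. Call a convex $Q\subset D$ *opposite* if there are near sets $P_1,P_2$ such that $\mu(Q\cap P_1)\le\eta v$ and every cell missing $Q\cup P_2$ has measure at most $\eta v$.

**Lemma 6.** *For each $\zeta\in(0,1/4)$ there is $\eta=\eta(p,\zeta)\in(0,1/6]$ with the following property. If an opposite set exists, there are affine coordinates $(y,z)\in\mathcal R^{p-1}\times\mathcal R$ in which*

$$[-4,4]^p\subset D,\qquad D\cap\{|z|\le1\}\subset\{|y|\le R_0\},\qquad|D|^{-1}\asymp v.\tag{4}$$

*Here $R_0$ and the implied constants depend only on $p$. Moreover, with $T^+=[-2,2]^{p-1}\times[\zeta,2]$ and $T^-=-T^+$, every near set contains $T^+$ and misses $T^-$, and every opposite set contains $T^-$ and misses $T^+$.*

*Proof.* We first show that for each $\theta\in(0,1/4]$, if $\eta$ is small enough in terms of $p$ and $\theta$, some halfspace $H$ satisfies

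$$\mu(P\triangle(D\cap H))\le\theta v.\tag{5}$$

Otherwise there are counterexamples $D_j,P_j,Q_j,P_{1j},P_{2j}$ with $\eta_j\to0$. By John's theorem we may assume that the closure of $P_j$ lies between the centered balls of radii $1$ and $p$. Along a subsequence, all five closures converge locally to closed convex sets (Rockafellar & Wets, 1998, Chapter 4). Their indicators then converge almost everywhere.

The two near sequences have the same limit $P_\infty$ as $P_j$, and $|Q_\infty\cap P_\infty|=0$. An interior point of $D_\infty$ outside $P_\infty\cup Q_\infty$ would give a fixed cube in $D_j$ missing $Q_j\cup P_{2j}$ for large $j$. Hence $D_\infty=P_\infty\cup Q_\infty$.

Convex sets with a nonempty bounded limit are eventually uniformly bounded. So $D_\infty=P_\infty$ would force $|P_j|/|D_j|\to1$, contrary to $v\le2/3$. Thus $Q_\infty$ has interior, and separating it from $P_\infty$ gives a closed halfspace $H$ with $D_\infty\cap H=P_\infty$. The sets $D_j\cap H$ converge to the bounded set $P_\infty$, so $|P_j\triangle(D_j\cap H)|\to0$. This contradiction proves (5).

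Take $H=\{z\ge0\}$, and scale $z$ so that the smaller of the two vertical extents of $D$ from $\{z=0\}$ is $8$. Choose $x_\pm\in D$ at heights $\pm8$, and shear so that the segment joining them is vertical. By John's theorem, choose $y$ so that the section $\Sigma=D\cap\{z=0\}$ contains $[-8,8]^{p-1}$ and has diameter $\lesssim1$.

The set $\frac12(\Sigma+[x_-,x_+])\subset D$ contains a horizontal translate of $[-4,4]^p$. Put the origin at its center. A segment from $x_-$ to a point of $D$ with $0\le z\le8$ meets $\Sigma$ at or beyond its midpoint, so that point has $|y|\lesssim1$. The same holds for $-8\le z\le0$. Each side of $\{z=0\}$ contains half the cube, and one side is bounded by a constant. By (5), the smaller side has $\mu$-measure $\asymp v$. This proves (4).

Within $[-4,4]^p$, a near set differs from $H$ in volume $\lesssim\theta+\eta$. Let $W^+=[-3,3]^{p-1}\times[\zeta/2,3]$ and $W^-=-W^+$, and take $\theta+\eta$ small compared with $\zeta^p$.

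If a near set omitted $x\in W^+$, it would miss half of the cube of side $\zeta/2$ centered at $x$, which is impossible. If it contained $x\in W^-$, it would contain $x+\frac\zeta{20}(W^+-x)\subset\{z<0\}$, which is also impossible. So near sets contain $W^+$ and miss $W^-$.

If an opposite set $Q$ omitted $x\in T^-$, half of the cube of side $\zeta/2$ centered at $x$ would be a cell missing $Q\cup P_2$. If $Q$ contained $x\in T^+$, then $Q\cap P_1$ would contain $x+\frac\zeta{20}(T^--x)$. Both contradict the definition for small $\eta$. □

For an affine function $h(y)$, let $\|h\|=\sup_{|y|\le R_0}|h(y)|$.

**Lemma 7.** *Under (4), the function $V(h)=\mu\{z>h(y)\}$ is differentiable on $\{\|h\|\le1/2\}$. Its derivative $V'$ has norm $\lesssim v$ and Lipschitz constant $\lesssim v$.*

*Proof.* The set $\Sigma(h)=\{y:(y,h(y))\in D\}$ is convex and contains $0$. It lies in $\{|y|\le R_0\}$, since otherwise it would contain a point with $|y|>R_0$ and $|h(y)|<1$. By Fubini's theorem,

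$$V(h+q)-V(h)=-|D|^{-1}\int_0^1\int_{\Sigma(h+tq)}q(y)\,dy\,dt.$$

It suffices to prove $|\Sigma(h)\triangle\Sigma(\tilde h)|\lesssim\theta$, where $\theta=\|h-\tilde h\|\le1$. For $y\in\Sigma(h)$, the point on the graph of $\tilde h$ above $(1-\theta)y$ equals $(1-\theta)(y,h(y))+\theta(0,z_0)$ with $|z_0|\le3/2$. This point lies in $D$. Hence $(1-\theta)\Sigma(h)\subset\Sigma(h)\cap\Sigma(\tilde h)$, and the claim follows by symmetry. □

Fix a simplex $B\subset[-1,1]^{p-1}$ with nonempty interior and centroid $0$.

**Lemma 8.** *Let $u$ be convex on $B$, with $|\int_{B'}u|\le m$ for every simplex $B'\subset B$. If $\hat u$ is an affine function supporting $u$ at $0$, then $\|\hat u\|+\sup_{B/2}|u|\lesssim m$.*

*Proof.* For $y\in B/2$, Jensen's inequality on $y+B/2$ gives $u(y)\le Cm$. Integrating $u(y)\le\frac12u(0)+\frac12u(2y)$ over $B/4$ gives $u(0)\ge-Cm$. Thus $\hat u\le Cm$ on $B/2$ and $\hat u(0)\ge-Cm$, which bounds the coefficients of $\hat u$. Finally, $u\ge\hat u$. □

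*Proof of Theorem 5.* Let $K_s=\{f>s\}$ and $\omega(t)=(\varepsilon/t)^{4/3}$. Note that

$$\int_0^\infty\min\{u,\omega(t)\}\,dt=4\varepsilon u^{1/4}.\tag{6}$$

Fix $\zeta$ sufficiently small in terms of $p$, and take $\eta$ from Lemma 6.

*Step 1: Overlaps and gaps.* For any cell $A$,

$$\int_A(g-s)\,d\mu=\int_s^1\mu(A\setminus L_t)\,dt-\int_0^s\mu(A\cap L_t)\,dt.$$

Since the volumes are ordered, $\mu(L_s\setminus L_t)=\kappa(L_s,L_t)$ for $s<t$. Hence (A1) and (A2) give $\int_A(f-s)\,d\mu\le2\varepsilon\mu(A)^{1/4}$ when $A\subset L_s$. Likewise, $\int_A(s-f)\,d\mu\le2\varepsilon\mu(A)^{1/4}$ when $A$ misses $L_s$.

Let $s<t$. Apply the first bound to a simplex of comparable volume in $K_t\cap L_s$, and apply the second at level $t$. We obtain

$$\mu(K_t\cap L_s)\lesssim\omega(t-s),\tag{7}$$

$$\mu(A)\lesssim\omega(t-s)\quad\text{for every cell }A\text{ missing }K_s\cup L_t.\tag{8}$$

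*Step 2: Reduction to blocks.* Put

$$\rho(s)=\delta(K_s)+\mu(K_s)+\mu(L_s)-1.$$

Then (A1) with $A=D$ gives $S(f)\le\int_0^1\rho+\varepsilon$. Let $P_s$ be whichever of $K_s,L_s$ has smaller measure, taking $K_s$ in a tie, and let $Q_s$ be the other. Since $\delta(K)\le\min\{\mu(K),1-\mu(K)\}$,

$$\rho(s)\le2\mu(P_s).\tag{9}$$

Levels with $\mu(P_s)=0$ can therefore be discarded.

The levels split into an interval where $P_s=L_s$ and an interval where $P_s=K_s$. On each, $\mu(P_s)$ is monotone. Subdivide them into *blocks* on which $\mu(P_s)\in(\beta^{-k-1},\beta^{-k}]$, where $\beta=1+\eta/3$ and $k\ge0$.

Fix a nonempty block $I$ and a level $s^*\in I$. Put $P=P_{s^*}$, $v=\mu(P)$ and $\tau=\varepsilon v^{-3/4}$. It suffices to prove

$$\int_I\rho\lesssim v\tau=\varepsilon v^{1/4},\tag{10}$$

because these bounds sum geometrically over the blocks.

Let $I_1=\{s\in I:\kappa(P_s,P)\le\eta v/3\}$. For $s\in I_1$ the set $P_s$ is near, since

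$$\mu(P_s\triangle P)=2\kappa(P_s,P)+|\mu(P_s)-v|.$$

We have $|I\setminus I_1|\lesssim\tau$, by (A2) if $P_s=L_s$ and by nesting if $P_s=K_s$.

For a large constant $N$, let $J$ consist of those $s\in I_1$ for which $I_1$ contains levels $t<s-N\tau$ and $t'>s+N\tau$. Then $|I\setminus J|\lesssim\tau$. By (9), it remains to show that $\int_J\rho\lesssim v\tau$, and we may assume $J\ne\emptyset$.

Since $\omega(N\tau)=N^{-4/3}v$, (7) and (8) show that $Q_s$ is opposite for $s\in J$. Indeed, we take $(P_1,P_2)=(K_{t'},K_t)$ if $P_s=K_s$, and $(P_1,P_2)=(L_t,L_{t'})$ otherwise. Also $1\ge\mu(Q_s\cup P_1)\ge(2-3\eta)v$, so $v\le2/3$.

Use the coordinates of Lemma 6, reversing $z$ if necessary. For $s\in J$, within $[-2,2]^p$ and up to boundary points, $K_s$ is the region above a convex function $k_s$, and $L_s$ is the region below a concave function $l_s$. Both functions take values in $[-\zeta,\zeta]$, and $k_s$ is nondecreasing in $s$. At points of $[-1,1]^{p-1}$, their supporting affine functions have slopes at most $2\zeta$ in absolute value in each coordinate. By convexity, the corresponding hyperplanes support the entire sets $K_s$ and $L_s$.

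Put $u_s=k_s-l_s$, a convex function, and $Z=B\times[-1,1]$.

*Step 3: A halfspace at each level.* For $s\in J$, let $h_s$ be the affine function that agrees with $k_s$ at the vertices of $B$, and let $H_s=\{z>h_s(y)\}$. We claim that

$$Z\cap H_s\subset K_s,\qquad\mu\big(Z\setminus(H_s\cup L_t)\big)\lesssim\omega(t-s)\quad\text{for all }t\in(s,1].\tag{11}$$

The inclusion holds because $k_s\le h_s$ on $B$.

For the bound, let $y_0$ be a vertex of $B$ and let $\ell$ support $k_s$ at $y_0$. Suppose that $x=(y_0,k_s(y_0)-m)\in Z\setminus L_t$ with $m>0$. The parallelepiped

$$\{|y-y_0|_\infty\le1,\ |z-\ell(y)+m|\le m/2\}$$

is centered at $x$, lies in $[-4,4]^p$ and misses $K_s$. Half of it is a cell that also misses $L_t$. By (8), $m\le m_0$, where $m_0=C\omega(t-s)/v$.

If $m_0<1/2$, convexity now shows that $L_t$ contains $Z\cap\{z<h_s(y)-m_0\}$. If $m_0\ge1/2$, we use $\mu(Z)\lesssim v$. In both cases (11) follows.

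*Step 4: First-order cancellation.* For any sets $E_t$ with $e=\int_0^1 1_{E_t}\,dt$, and any set $H$,

$$\int_s^1 1_{E_t}\,dt=(e-s)1_H+\int_s^1 1_{E_t\setminus H}\,dt+\int_0^s 1_{H\setminus E_t}\,dt.\tag{12}$$

Take $s\in J$ and $H=H_s$. Let $A=B'\times[-1,1]$ for a simplex $B'\subset B$. Integrate (12) over $A$, first with $E_t=D\setminus L_t$ and then with $E_t=K_t$.

Each of the four remainder integrands is $\lesssim\min\{v,\omega(|t-s|)\}$. For $t>s$, (11) bounds $\mu(A\setminus(L_t\cup H_s))$. With $t'=(s+t)/2$, (11) and (7) also bound

$$\mu\big((A\cap K_t)\setminus H_s\big)\le\mu\big(Z\setminus(H_s\cup L_{t'})\big)+\mu(K_t\cap L_{t'}).$$

For $t<s$, the set $A\cap H_s\cap L_t$ lies in $K_s\cap L_t$, and $(A\cap H_s)\setminus K_t$ is empty.

The set $A\cap H_s$ is a cell, since $p+3\le2p+1$. Subtracting the two identities and using (A1) and (6),

$$\Big|\int_s^1[\mu(A\setminus L_t)-\mu(A\cap K_t)]\,dt\Big|\lesssim v\tau.$$

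For $t\in J$ the integrand equals $|D|^{-1}\int_{B'}u_t$. Take differences between two values of $s\in J$, and note that levels in $I\setminus J$ contribute $\lesssim v\tau$. It follows that, for every interval $I'$ and every simplex $B'\subset B$,

$$\Big|\int_{B'}\int_{J\cap I'}u_t(y)\,dt\,dy\Big|\lesssim\tau.\tag{13}$$

*Step 5: The second-order bound.* Let $d(s)=\int_B|u_s|$, so that $d\lesssim1$. We show that

$$\int_Jd(s)^2\,ds\lesssim\tau.\tag{14}$$

For $0<m\le\sup d$, split $J$ into $\lesssim1/m$ consecutive pieces, on each of which $\int_Bk_s$ varies by at most $m/4$. Suppose $d(s)>m$.

If $\int_B(l_s-k_s)_+>m/2$, then $\int_B(l_s-k_t)_+\ge m/4$ for every later $t$ in the same piece. The region between these graphs lies in $K_t\cap L_s$, so (7) gives $t-s\lesssim\tau m^{-3/4}$.

Otherwise $\int_B(k_s-l_s)_+>m/2$, and $\int_B(k_t-l_s)_+\ge m/4$ for every earlier $t$ in the piece. The region between these graphs lies in $Z\setminus(H_t\cup L_s)$, so (11) gives $s-t\lesssim\tau m^{-3/4}$.

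In either case $s$ is within $C\tau m^{-3/4}$ of an end of its piece. Hence $|\{s\in J:d(s)>m\}|\lesssim\tau m^{-7/4}$. Multiplying by $2m$ and integrating proves (14).

*Step 6: Tangent halfspaces.* Let $\hat k_s$ and $\hat l_s$ be the supporting affine functions of $k_s$ and $l_s$ at $0$ whose slopes have least norm. They are measurable in $s$. The function $\hat u_s=\hat k_s-\hat l_s$ supports $u_s$ at $0$.

The point $(0,k_s(0))$ is interior to $D$ and lies in the closure of $K_s$. By monotonicity of $f$, it stays in that closure when any dose is increased slightly. So $z-\hat k_s(y)$ has nonnegative slopes in the original coordinates. Thus $D\cap\{z>\hat k_s(y)\}$ is flat, and it contains $K_s$ up to a null set. Since also $L_s\subset\{z\le\hat l_s(y)\}$,

$$\rho(s)\le V(\hat k_s)-V(\hat l_s).$$

Let $j_s$ be the affine function that agrees with $k_s$ at the vertices of $B/2$. For small $\zeta$, the norms of $\hat k_s$, $\hat l_s$ and $j_s$ are at most $1/2$. Lemma 8 gives $\|\hat u_s\|\lesssim d(s)$ and

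$$0\le k_s-\hat k_s\le u_s-\hat u_s\lesssim d(s)\quad\text{on }B/2.$$

Hence $\|j_s-\hat k_s\|\lesssim d(s)$, and Lemma 7 yields

$$\rho(s)\le V'(j_s)[\hat u_s]+Cv\,d(s)^2.\tag{15}$$

Apply Lemma 8 to the convex function $\int_{J\cap I'}u_s\,ds$. By (13), $\|\int_{J\cap I'}\hat u_s\,ds\|\lesssim\tau$ for every interval $I'$.

The values of $j_s$ at the vertices of $B/2$ are bounded and monotone in $s$. By Lemma 7, each coefficient of $V'(j_s)$ therefore has supremum and total variation $\lesssim v$ on $J$. Such a function is a signed mixture of indicators of intervals, with total weight $\lesssim v$. Consequently

$$\Big|\int_JV'(j_s)[\hat u_s]\,ds\Big|\lesssim v\tau.$$

Together with (14) and (15), this proves (10). □

*Proof of Theorem 2.* Take $\lambda\ge1$. If $\varepsilon>1$, all the constraints hold automatically and (b) is vacuous, so assume $\varepsilon\le1$.

Let $\mathcal C$ be the class of intersections of $D$ with at most $2p+2$ halfspaces. Its VC dimension is $\lesssim1$. We use the following standard consequence of the inequality of Talagrand (1996) and the moment bound for VC classes (Giné & Guillou, 2001). Let $(X_i,W_i)$ be i.i.d. with $0\le W_i\le1$, let $0<u\le1$, and let $x\ge1$. With probability at least $1-e^{-x}$,

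$$\sup_{A\in\mathcal C,\ \mu(A)\le u}\Big|\frac1n\sum_{X_i\in A}W_i-\mathbf E[W1_A(X)]\Big|\lesssim\sqrt{\frac{u\Gamma}n}+\frac\Gamma n,\qquad\Gamma=x+\log\frac eu.$$

Use this for each $u=2^{-k}\ge\varepsilon^{4/3}$, with $x=n\varepsilon^2+(k+1)\log2$. Since $n\varepsilon^2\ge1$ and $\varepsilon\le u^{3/4}$, the right side is $\lesssim\varepsilon u^{1/4}$. The failure probabilities sum to at most $\alpha/4$. We apply this with $W=1$ and with $W=M(Y)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\max_i|U_i-M(Y_i)|\le\varepsilon$ except with probability $2e^{-2n\varepsilon^2}\le\alpha/4$. So, with probability at least $1-\alpha$,

$$|\mu_n(A)-\mu(A)|+\Big|\frac1n\sum_{X_i\in A}U_i-\int_Ar\,d\mu\Big|\lesssim\varepsilon w(A)\quad\text{for all }A\in\mathcal C.\tag{16}$$

We work on this event. There $|w_n^4-w^4|\lesssim\varepsilon w$ and $\varepsilon\le\min\{w,w_n\}^3$, so $w_n\asymp w$. If $g$ is any mixture of indicators of flat sets, averaging (16) over the sets $A\cap H$ gives

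$$\Big|\int_Ag\,d\mu_n-\int_Ag\,d\mu\Big|\lesssim\varepsilon w(A)\quad\text{for every cell }A.\tag{17}$$

(a) For large $\lambda$, (16) says that $r$ satisfies (1). This proves the statements about the directional test.

If $r$ is asynergistic, choose a flat $H_j$ equal almost everywhere to $\{r>j/n\}$. By (16), it is compatible with $j/n$ for large $\lambda$. The function $g=n^{-1}\sum_j1_{H_j}$ is within $1/n$ of $r$ almost everywhere. Thus (16) and (17) give (3). Fix such a $\lambda$.

(b) If $|h|\le1$ and $\mu(A)\le\varepsilon^{4/3}$, then $|\int_Ah\,d\mu|\le\varepsilon\mu(A)^{1/4}$. We may therefore replace $w(A)$ by $\mu(A)^{1/4}$ in bounds on such integrals.

Let $r$ be weakly synergistic. If a weakly antagonistic $g$ fits, then (1) and (16) give (A1) for $f=r$, with $C\varepsilon$ in place of $\varepsilon$. Theorem 5 gives $S(r)\lesssim\varepsilon$.

Suppose instead that the linear program is feasible. Divide $((j-1)/n,j/n]$ into intervals of lengths $\pi_{jH}/n$, and put $G_t=H$ on the interval belonging to $H$. Then $g=\int_0^1 1_{G_t}\,dt$. By (3), (16) and (17), the pair $(r,g)$ satisfies (A1) with $C\varepsilon$.

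For $t<t'$, apply (2) and (16) to the cell $A=G_{t'}\setminus G_t$. Rounding each level costs at most $\mu(A)/n$, so

$$(t'-t)\mu(A)=\int_A(t'-r)\,d\mu+\int_A(r-t)\,d\mu\lesssim\varepsilon\mu(A)^{1/4}.$$

Hence $\kappa(G_t,G_{t'})\lesssim\omega(|t-t'|)$. By (6), the convex sets $D\setminus G_t$ satisfy (A2) with $C\varepsilon$. Rearrange the finitely many intervals so that these sets have nondecreasing volume. This changes neither $g$ nor (A2), and Theorem 5 again gives $S(r)\lesssim\varepsilon$.

For weakly antagonistic $r$, apply the same arguments to $1-r(-x)$ and $1-g(-x)$ on $-D$. This reflection exchanges the two shapes and preserves $S$, and the location of $D$ played no part in Theorem 5. □

*Proof of Theorem 3.* (a) Take $f_0=1/2$ and $f_1=1/2+(\varepsilon/3)1_K$, where $K=[1/2,1]^p$. Then $S(f_1)=\varepsilon\delta(K)/3$, and $\delta(K)>0$.

The Kullback–Leibler divergence of the sample law under $f_1$ from that under $f_0$ is at most $n\varepsilon^2/9$. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Here this is at least $\frac12(\alpha/4)^{1/9}$, which exceeds $2\alpha$.

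(b) We use the random-sign method of Ingster (see Ingster & Suslina, 2003). Let $f_0(x)=\frac14+\frac1{2p}\sum_ix_i$. Fix a smooth $\psi\ne0$, supported in the interior of $D$, whose partial derivatives are bounded by $1/(8p)$.

Both $S(f_0+\psi)$ and $S(f_0-\psi)$ are positive. Indeed, the contours of these surfaces agree with those of $f_0$ near the boundary of $D$, so flatness would force $\psi=0$.

Partition $D$ into cubes of side $h$ with lower corners $x^{(j)}$. For signs $\sigma_j$, put

$$f_\sigma(x)=f_0(x)+h\sum_j\sigma_j\psi\big((x-x^{(j)})/h\big).$$

These are monotone surfaces with values in $[1/8,7/8]$. A flat set restricts to a flat set in each cube, so rescaling gives

$$S(f_\sigma)\ge\sum_jh^{p+1}S(f_0+\sigma_j\psi)\gtrsim h.$$

Let $\chi^2$ be the chi-square divergence of the uniform mixture of their sample laws from the law under $f_0$. For independent uniform signs $\sigma,\sigma'$ and certain numbers $0\le a_j\lesssim h^{p+2}$,

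$$1+\chi^2=\mathbf E\Big(1+\sum_j\sigma_j\sigma_j'a_j\Big)^n\le\prod_j\cosh(na_j)\le\exp(Cn^2h^{p+4}).$$

Take $1/h=\lceil C'n^{2/(p+4)}\rceil$ with $C'$ large. The total variation distance is then at most $1/4$, so a test of level $1/4$ has average power at most $1/2$. □

*Proof of Proposition 4.* Suppose that two flat sets $H,\tilde H$ cross in $D'$, meaning that both set differences meet $D'$. Let $a,\tilde a$ be their unit normals, and let $b=\operatorname{diam}(D)$.

The difference of their defining affine functions changes sign in $D$. So $H\triangle\tilde H$ lies in a slab of width $2|a-\tilde a|b$ and has volume $\lesssim|a-\tilde a|b^p$. On the other hand, each set difference contains the part of a ball of radius $\theta b$ that lies in a wedge through its center, of angle at least $|a-\tilde a|$. Therefore

$$\mu(H\triangle\tilde H)\lesssim\theta^{-p}\kappa(H,\tilde H).\tag{18}$$

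Choose levels $t_j\in[(j-1)/m,j/m]$, $j=1,\dots,m$, such that $K_j=\{f>t_j\}$ satisfies $m^{-1}\sum_j\delta(K_j)\le S(f)$. Then $|f-m^{-1}\sum_j1_{K_j}|\le1/m$. Choose flat sets $H_j$ with $e_j=\mu(K_j\triangle H_j)\le\delta(K_j)+1/m$. Since the $K_j$ are nested, $\kappa(H_i,H_j)\le e_i+e_j$.

Examine the $H_j$ in increasing order of $e_j$. Keep $H_j$ if it crosses no previously kept set in $D'$, and otherwise replace it by a kept set that it crosses. By (18), the resulting set differs from $K_j$ in measure $\lesssim\theta^{-p}e_j$.

The resulting sets are nested on $D'$, so the average $g$ of their indicators is asynergistic there. It satisfies $\int_{D'}|f-g|\,d\mu\lesssim\theta^{-p}(S(f)+1/m)$. Now let $m\to\infty$. □
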